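\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\pib}{\boldsymbol\pi}
\newcommand{\mub}{\boldsymbol\mu}
\newcommand{\n}{\mathbf n}
\newcommand{\y}{\mathbf y}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\krev}{\kappa_{\mathrm{rev}}}
\newcommand{\kgen}{\kappa_{\mathrm{gen}}}

\title{A Sharp Population Threshold for Estimating Markov Chains with Non-Stationary Aggregate Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a non-stationary start helps when a Markov chain must be estimated from population counts. Suppose $N$ individuals move independently among $S$ states and are counted at $T$ time steps in each of $K$ runs. For stationary populations, Bernstein and Sheldon report squared error of order $1/TK$, regardless of $N$. Away from stationarity the counts also follow a moving mean, measured with precision $N^{-1/2}$, so one expects large populations to do much better. We show that they do not until $N$ is exponential in $S/K$. The lower bound holds for a random perturbation of any chain with positive entries, even if counts are exact and initial distributions are chosen adaptively. We also find the best possible exponent as a function of the rate of relaxation. For reversible chains it is a ratio of elliptic integrals. We construct chains for which $\Omega(S^2)$ count vectors are needed to reach a constant relative error just below the threshold. Just above it, conditional least squares has exponentially small error with $\mathcal O(S)$ noisy count vectors.
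\end{abstract}

\section{Introduction}

Aggregate data are common in ecology, econometrics and cell biology, where a population can be counted repeatedly but its members cannot be followed. Such counts carry two kinds of information about individual behavior. Their random fluctuations are correlated over time, and their mean changes as the population relaxes toward equilibrium.

We consider $N$ individuals who follow the same $S$-state Markov chain and are counted at $T$ time steps in each of $K$ runs. Bernstein and Sheldon (2016) showed that fluctuations alone identify the transition matrix $P$, even from noisy counts. They proved a squared error of $\mathcal O(1/TK)$ for their moment estimates, observed the same rate for $P$, and found that $N$ has almost no effect. They regard their stationary setting as the hardest one and outline an extension to other initial distributions. This raises two questions. Can a well-chosen initial distribution improve on the rate $1/TK$? If so, how large must the population be?

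Related questions have been studied in two literatures. The first concerns aggregate Markov chains. Conditional least squares (CLS) goes back to Miller (1952), and MacRae (1977) proposed fitting the time-varying marginals directly. Kalbfleisch et al.\ (1983) and Lawless and McLeish (1984) studied estimation and information loss for a fixed number of states. If $S$ is fixed and the marginals span $\mathbb R^S$, CLS is consistent as $N\to\infty$, which suggests a positive answer to the first question. On the other hand, Mascherpa et al.\ (2025) observed in experiments that a large population can relax before it has excited the chain enough for their estimator to succeed.

The second concerns linear systems. Their Gramians have rapidly decaying singular values, at rates governed by Zolotarev numbers (Penzl, 2000; Beckermann and Townsend, 2017). Tsiamis and Pappas (2021) constructed particular systems that take exponentially many samples to learn. Closest to our work, Sun et al.\ (2023) used singular value decay to prove a superpolynomial Cram\'er--Rao bound for estimating the real poles of any stable system from given inputs. That bound restricts the bias of the estimator, and we know of no matching upper bound. Ill-conditioning of the marginals also does not settle our questions. The fluctuations excite every direction, and the experimenter may aim each new run at the directions that earlier runs missed.

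In this paper we show that one run can be simulated from about $(\ln N)/\kappa$ linear solves with the transition operator, at an information cost per time step that is independent of $N$. Here $\kappa$ is an explicit function of the contraction rate of the chain. We then compute the posterior after adaptively chosen solves and show that it remains spread out. In the other direction, a matrix interpolation argument shows that random initial distributions reach this limit on suitable chains.

Our main contribution is the threshold
\[
\ln N=(1+o(1))\,\kappa S/K .
\]
Below it, no design and no estimator improves on the order $1/TK$ near any positive chain with uniform stationary distribution (Theorem~\ref{thm:lower}, which also covers other stationary distributions). Above it, there are chains near which CLS has exponentially small error (Theorem~\ref{thm:sharp}). To our knowledge these are the first matching bounds on the population size at which a non-stationary start begins to help. They also separate two classes of chains. With relaxation time $\tau$, one run reveals about $\tau\ln N$ directions for the best irreversible chain, but only about $\ln\tau\,\ln N$ for any reversible chain.

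We state the model in Section~\ref{sec:model}, bound the information in the counts in Section~\ref{sec:info}, analyze CLS in Section~\ref{sec:cls}, prove the threshold in Section~\ref{sec:theory}, and give examples in Section~\ref{sec:examples}.

\section{Model and Problem Statement}
\label{sec:model}

In one run, $N$ individuals draw their initial states independently from a distribution $\mub_1$ on $\{1,\dots,S\}$ and then move independently according to $P$. Their marginals satisfy $\mub_{t+1}=P^\top\mub_t$. The vector $\n_t$ counts the individuals in each state at time $t\le T$, and $\y_t$ is a noisy version of it.

A \emph{design} chooses $\mub_1$ for each of the $K$ runs. It may be randomized and may depend on the data from earlier runs. The loss is the entrywise mean squared error
\[
\MSE=S^{-2}\|\hat P-P\|_F^2 .
\]
In the lower bound, the design and the estimator see the exact counts. The bound therefore holds under any noise mechanism that does not depend on $P$.

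\paragraph{The Unknown Chain.}
A worst-case bound over all chains would say little, since some chains reach equilibrium in one step. We instead work near an arbitrary known chain. Let $P_0$ have stationary distribution $\pib$, with smallest entry $\pi_{\min}>0$, and suppose that for some $\delta\in(0,1)$,
\begin{equation}\label{eq:doeblin}
P_0(i,j)\ge\delta\pi_j\quad\text{for all }i,j.
\end{equation}
Any irreducible chain $P_*$ is within $\delta$ of such a chain in each row's total variation, namely $(1-\delta)P_*+\delta\one\pib^\top$.

Let $G$ be a symmetric matrix whose entries on and above the diagonal are independent and uniform on $[-1,1]$. With $D=\mathrm{diag}(\pib)$ and $0<\rho\le\delta/20$, the unknown chain is
\begin{equation}\label{eq:family}
P=P_0+\rho\,\bar GD,\qquad \bar G=(I-\one\pib^\top)\,G\,(I-\pib\one^\top).
\end{equation}
We have $|\bar G(i,j)|\le4$ and $\bar G\pib=0$. Thus $P$ is a transition matrix with stationary distribution $\pib$, and it is reversible if $P_0$ is. Lower bounds for this random chain imply minimax bounds over the neighborhood $|P(i,j)-P_0(i,j)|\le4\rho\pi_j$.

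\paragraph{Relaxation.}
Let $E$ be the orthogonal complement of $D^{1/2}\one$. The vectors $x_t=D^{-1/2}(\mub_t-\pib)$ lie in $E$ and satisfy
\[
x_{t+1}=Ax_t,\qquad A=D^{-1/2}P^\top D^{1/2}\big|_E,\qquad \|x_1\|^2\le1/\pi_{\min}.
\]
Unmarked norms are Euclidean or operator norms. The operator $A$ is symmetric when $P$ is reversible. Define $A_0$ from $P_0$ in the same way. Then
\begin{equation}\label{eq:norms}
\|A-A_0\|\le\rho,\qquad\|A_0\|\le1-\delta .
\end{equation}
The first bound holds because $(A-A_0)/\rho$ is the compression to $E$ of $D^{1/2}GD^{1/2}$, whose Frobenius norm is at most one. The second holds because $(P_0-\delta\one\pib^\top)/(1-\delta)$ is a transition matrix that preserves $\pib$, and so is a contraction of $L^2(\pib)$.

\paragraph{The Exponent.}
For $r\in(0,1)$, define
\[
\kgen(r)=2\ln(1/r),\qquad \krev(r)=\Psi(r^2),
\]
where $\Psi$ is the Gr\"otzsch ring function,
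\[
\Psi(k)=\frac\pi2\,\frac{\mathcal I(\sqrt{1-k^2})}{\mathcal I(k)},\qquad
\mathcal I(k)=\int_0^1\frac{du}{\sqrt{(1-u^2)(1-k^2u^2)}} .
\]
It satisfies $\Psi(k)\Psi(\frac{1-k}{1+k})=\pi^2/2$, $\Psi(\frac{2r}{1+r^2})=\Psi(r^2)/2$ and $\Psi(k)\le\ln(4/k)$ (see Beckermann and Townsend, 2017, Section 3). Taking $k=2r/(1+r^2)$ in the first identity gives
\begin{equation}\label{eq:kappa}
\krev(r)=\frac{\pi^2}{\Psi\big((\frac{1-r}{1+r})^2\big)}\ \ge\ \frac{\pi^2}{2\ln(4/(1-r))}.
\end{equation}

\section{Information in the Counts}
\label{sec:info}

We treat the fluctuations and the marginals separately, and then account for adaptivity.

\subsection{Fluctuations}

The first proposition compares one step of a population with a step in which individuals ignore their current states. Only the error in the mean is multiplied by the population size. The proof adapts the second moment calculation for broken samples (Bai and Hsing, 2005; Jiao et al., 2025; see also Han and Niles-Weed, 2024) to a reference distribution with the wrong mean.

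\begin{proposition}\label{prop:fluct}
Let $X_1,\dots,X_M$ be iid from $\mub$. Move each one independently by a transition matrix $R$, and let $\mathcal L_X$ be the law of the resulting count vector given $X$. Let $q$ be a positive distribution with $s:=\sum_i\mu_i\,\chi^2(R(i,\cdot)\,\|\,q)\le1/2$. Then
\[
\E\,\KL\big(\mathcal L_X\,\|\,\mathrm{Multinomial}(M,q)\big)\le2M\chi^2(R^\top\mub\,\|\,q)+2s .
\]
\end{proposition}

\begin{proof}
Work in $L^2(q)$, with norm $|\cdot|$. Put $\varphi_i=R(i,\cdot)/q$ and $\Gamma=\sum_i\mu_i\,\varphi_i\otimes\varphi_i$, and let $\gamma_0\ge\gamma_1\ge\dots\ge0$ be the eigenvalues of $\Gamma$. The likelihood ratio at the counts of $Y_1,\dots,Y_M$ is $\Lambda=\E_\sigma\prod_a\varphi_{X_a}(Y_{\sigma(a)})$, where $\sigma$ is a uniform permutation. Take the $Y_a$ iid from $q$, independently of $X$. By Jensen's inequality the expected divergence is at most $\ln\E\Lambda^2$, and
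\[
\E\Lambda^2=\E\prod_a\langle\varphi_{X_a},\varphi_{X_{\sigma(a)}}\rangle
=\E_\sigma\prod_{\text{cycles }c\text{ of }\sigma}\mathrm{tr}\,\Gamma^{|c|}
=\sum_{k_0+k_1+\dots=M}\ \prod_i\gamma_i^{k_i}.
\]
The last step is the cycle index formula for complete homogeneous symmetric polynomials.

Write $\sum_i\mu_i\varphi_i=1+b$, so that $b\perp1$ and $|b|^2=\chi^2(R^\top\mub\,\|\,q)$. Then $\Gamma=(1+b)\otimes(1+b)+C$, where $C\succeq0$, $C1=0$ and $\mathrm{tr}\,C\le s$. Hence $\gamma_0\ge1+|b|^2$ and $\sum_{i\ge1}\gamma_i\le s$. For $f=\alpha+f_0$ with $\alpha$ constant and $f_0\perp1$, Cauchy--Schwarz gives
\[
\langle f,\Gamma f\rangle\le(\alpha+\langle b,f_0\rangle)^2+\tfrac12|f_0|^2
\le(1+2|b|^2)\big(\alpha^2+\tfrac12|f_0|^2\big)+\tfrac12|f_0|^2 .
\]
So $\gamma_0\le1+2|b|^2$, and $\E\Lambda^2\le\gamma_0^M\prod_{i\ge1}(1-\gamma_i)^{-1}\le\exp(2M|b|^2+2s)$.
\end{proof}

\subsection{Marginals}

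A \emph{query} is a pair $(a,v)$ with $a\in(-1,1)$ and $v\in E$. Its answer consists of the exact vectors $w=(I-aA)^{-1}v$ and $Aw$. If $P_0$ is not reversible, we allow only $a=0$. Given $r$, we write $\kappa=\krev(r)$ if $P_0$ is reversible and $\kappa=\kgen(r)$ otherwise. We also write
\[
b_a(z)=\frac{z-a}{1-\bar az},\qquad |a|<1,
\]
for the Blaschke factor, which has modulus one on the unit circle.

A few queries determine the whole sequence of marginals very accurately. This is the approximation behind the singular value bounds of Penzl (2000) and Beckermann and Townsend (2017), in the form we need.

\begin{proposition}\label{prop:marg}
Given $r\in(0,1)$, $m\ge1$ and $x_1$, one can use $m$ queries to compute vectors $\tilde x_t$ and $A\tilde x_t$ for all $t\ge1$ such that, whenever $\|A\|\le r$,
\[
\sum_{t\ge1}\|x_t-\tilde x_t\|^2\le\frac{4e^{-\kappa m}\|x_1\|^2}{1-\|A\|^2}.
\]
\end{proposition}

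\begin{proof}
We first choose $a_1,\dots,a_m$ so that $B=\prod_jb_{a_j}$ satisfies $\|B(A)\|^2\le4e^{-\kappa m}$ when $\|A\|\le r$. In the irreversible case take every $a_j=0$. In the reversible case we use Zolotarev's theorem with the bound of Beckermann and Townsend (2017, Corollary 3.2): for $0<s_0<s_1$ there are $p_1,\dots,p_m\in[s_0,s_1]$ with
\[
\max_{s\in[s_0,s_1]}\prod_j\Big(\frac{s-p_j}{s+p_j}\Big)^2\le4\exp\Big(-\frac{\pi^2m}{\Psi(s_0/s_1)}\Big).
\]
Take $s_1=1/s_0=\frac{1+r}{1-r}$, and substitute $s=\frac{1+x}{1-x}$ and $p_j=\frac{1+a_j}{1-a_j}$. The $j$th ratio becomes $b_{a_j}(x)$. By \eqref{eq:kappa}, $B^2\le4e^{-\kappa m}$ on $[-r,r]$, as required.

Let $v_1=x_1$. For $j=1,\dots,m$, query $(a_j,v_j)$ to obtain $w_j$ and $Aw_j$, and set $v_{j+1}=Aw_j-a_jw_j=b_{a_j}(A)v_j$. Iterating the identity
\[
\frac1{1-zx}=\frac{1-a^2}{(1-az)(1-ax)}+\frac{b_a(z)b_a(x)}{1-zx}
\]
gives, for $|z|\le1$,
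\[
\sum_{t\ge1}z^{t-1}x_t=\sum_{j=1}^m\frac{1-a_j^2}{1-a_jz}\prod_{l<j}b_{a_l}(z)\,w_j+B(z)(I-zA)^{-1}B(A)x_1 .
\]
Let $\tilde x_t$ be the coefficient of $z^{t-1}$ in the sum over $j$. It is a known combination of the $w_j$, so $A\tilde x_t$ is also known. By Parseval's identity the total squared error equals $\sum_{t\ge0}\|A^tB(A)x_1\|^2$, which gives the bound.
\end{proof}

\subsection{Adaptive Queries}

Lower bounds for matrix-vector queries often proceed by showing that a block of the matrix remains random (Braverman et al., 2020). Our answers are nonlinear in the matrix, and each one multiplies the posterior density by a determinant. These factors are too mild to concentrate it.

\begin{proposition}\label{prop:post}
Let $\eta\in(0,1)$ and $0<\beta\le\eta/6$. Suppose a randomized algorithm makes at most $(1-\eta)S-1$ adaptive queries and outputs $\hat P$. Then, for $P$ drawn from \eqref{eq:family},
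\[
\Pr\big(\MSE\le\beta^2\rho^2\pi_{\min}^2\big)\le2^{3S^2/2}\,(6\beta/\eta)^{\eta^2S^2/4}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:post}.

\section{Conditional Least Squares with Random Starts}
\label{sec:cls}

We now turn to what is achievable. In this section $\pib$ is uniform and $K\le S$. The design draws independent standard Gaussian vectors $z_1,\dots,z_K$ in $E$. Run $k$ starts from $\pib+z_k/S^2$ if $\|z_k\|\le S$, and from $\pib$ otherwise. The estimator is
\[
\hat P_{\mathrm{CLS}}=\arg\min_Q\sum_{k=1}^K\sum_{t=1}^{T-1}\big\|Q^\top\y^{(k)}_t-\y^{(k)}_{t+1}\big\|^2,
\]
where $Q$ ranges over real matrices. Neither the design nor the estimator uses $P_0$.

\paragraph{Noise Models.}
We assume only that there are $\alpha,V>0$ such that, for every initial distribution and every $t$,
\[
\E\|\y_t/(\alpha N)-\mub_t\|^2\le V/N .
\]
Binomial or Poisson detection at rate $\alpha$ satisfies this with $V=1+1/\alpha$. Independent centered additive noise of variance $s^2$ per count satisfies it with $\alpha=1$ and $V=1+Ss^2/N$. CLS is invariant under scaling of the data, so $\alpha$ need not be known.

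\paragraph{Excitation.}
Let $r<1$ and $\gamma,\Delta\in(0,1]$. We call $A$ \emph{$(r,\gamma,\Delta)$-separated} if $\|A\|\le r$, its $S-1$ eigenvalues $\lambda_i$ are at mutual distance at least $\gamma$, its spectral projectors have norm at most $2$, and
\[
\prod_{j\ne i}|b_{\lambda_j}(\lambda_i)|\ge\Delta\quad\text{for all }i.
\]
The last condition is that of Carleson (1958). The next proposition shows that $K$ random starts replace $\Delta$ by its $K$th root. Chen et al.\ (2025) prove a related bound for square block Krylov matrices, with an unspecified constant in the exponent. Our threshold requires the exact constant.

\begin{proposition}\label{prop:gram}
If $A$ is $(r,\gamma,\Delta)$-separated, then with probability at least $1-3/S$, every $w\in E$ satisfies
\[
\sum_{k=1}^K\sum_{t\ge0}\langle A^tz_k,w\rangle^2\ge\phi^2\|w\|^2,\qquad\phi=\frac{\gamma\Delta^{1/K}}{4S^3}.
\]
\end{proposition}

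The proof is in Appendix~\ref{app:gram}. The guarantee for CLS follows by perturbation.

\begin{proposition}\label{prop:cls}
Let $A$ be $(r,\gamma,\Delta)$-separated and put $\sigma=(1-r)\gamma\Delta^{1/K}/(36S^5)$. If $T\ge2+\ln(1/\sigma)/(1-r)$ and $N\ge4STKV/\sigma^2$, then with probability $1-\mathcal O(1/S)$,
\[
\|\hat P_{\mathrm{CLS}}-P\|_F^2\le\frac{16\,STKV}{N\sigma^2}.
\]
\end{proposition}

\begin{proof}
With probability $1-\mathcal O(1/S)$, the conclusion of Proposition~\ref{prop:gram} holds and all $\|z_k\|\le S$. Note that $\sigma=(1-r)\phi/(9S^2)$ and $r^{T-2}\le\sigma$. The terms with $t\ge T-2$ in that proposition therefore contribute at most $S^3\sigma^2\|w\|^2/(1-r)\le\frac34\phi^2\|w\|^2$.

Let $X$ have rows $\mub_t^{(k)}$ for $t\le T-1$ and $k\le K$. Write $w\in\mathbb R^S$ as $a\one+w_0$ with $w_0\in E$. Differences of consecutive rows satisfy
\[
\langle\mub^{(k)}_{t+1}-\mub^{(k)}_t,w\rangle=S^{-2}\langle A^{t-1}z_k,(A^\top-I)w_0\rangle .
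\]
Summing squares over $t\le T-2$ and $k\le K$ gives $2\|Xw\|\ge\frac12\phi S^{-2}(1-r)\|w_0\|$. The first row gives $|a|\le\|Xw\|+\|w_0\|/S$. Hence $\|w\|\le\sqrt S\|Xw\|+2\|w_0\|\le\|Xw\|/\sigma$.

Let $\hat X$ and $\hat Y$ have rows $\y_t^{(k)}/(\alpha N)$ for $t\le T-1$ and for $t\ge2$, respectively. By Markov's inequality, with probability at least $1-1/S$,
\[
\zeta^2:=\sum_{k,t}\|\y^{(k)}_t/(\alpha N)-\mub^{(k)}_t\|^2\le STKV/N\le\sigma^2/4 .
\]
The least singular value of $\hat X$ is then at least $\sigma/2$. Since $P$ is doubly stochastic, $\|P\|=1$, and so $\|\hat Y-\hat XP\|_F\le2\zeta$. Thus $\hat P_{\mathrm{CLS}}-P=\hat X^+(\hat Y-\hat XP)$ has Frobenius norm at most $4\zeta/\sigma$.
\end{proof}

\section{Theoretical Analysis}
\label{sec:theory}

We first prove a non-asymptotic lower bound near every chain satisfying \eqref{eq:doeblin}. We then show that its exponent is attained.

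\paragraph{Lower Bound.}
In the following theorem one may always take $r=\|A_0\|+\rho$, in which case the conditioning has no effect.

\begin{theorem}\label{thm:lower}
For each $\eta\in(0,1)$ there is $c>0$, depending only on $\eta$, with the following property. Let $P_0$ satisfy \eqref{eq:doeblin}, and draw $P$ from \eqref{eq:family} with $\rho\le\delta/40$. Let $r\in(0,1)$ satisfy $\Pr(\|A\|\le r)\ge1/2$. Put $\kappa=\krev(r)$ if $P_0$ is reversible and $\kappa=\kgen(r)$ otherwise. If
\begin{equation}\label{eq:condition}
K\left\lceil\frac{\ln(4N/\pi_{\min})}{\kappa}\right\rceil\le(1-\eta)S-1,
\end{equation}
then for every $T$, every design and every estimator,
\[
\Pr\left(\MSE\ge c\,\pi_{\min}^2\min\Big\{\rho^2,\frac{\delta^2S^2}{TK}\Big\}\ \middle|\ \|A\|\le r\right)\ge\frac9{10}.
\]
\end{theorem}

For uniform $\pib$ the bound is $c\min\{\rho^2/S^2,\ \delta^2/TK\}$. The first term is the order of the error made by ignoring the data and reporting $P_0$. The second is the rate reported for stationary populations. Neither involves $N$.

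\begin{proof}
\emph{Localization.} Put $\delta'=\delta/2$, $L=\lceil\rho\sqrt{TK}/(\delta'S)\rceil$ and $\rho'=\rho/L$. Then
\begin{equation}\label{eq:local}
\rho'\le\frac{\delta'}{20},\qquad TK\Big(\frac{\rho'}{\delta'}\Big)^2\le S^2,\qquad
\rho'^2\ge\frac1{16}\min\Big\{\rho^2,\frac{\delta^2S^2}{TK}\Big\}.
\end{equation}
Cut the range of each entry of $G$ into $L$ equal intervals, and reveal which subcube contains $G$. Let $P'$ and $A'$ correspond to its center. Both $P'$ and $P$ satisfy \eqref{eq:doeblin} with $\delta'$, since $\delta-4\rho\ge\delta'$. In particular $\|A\|\le1-\delta'$. Given the subcube, $P$ follows \eqref{eq:family} with parameters $(P',\delta',\rho')$. Write
\[
P=(1-\delta')Q+\delta'R,\qquad Q=\frac{P'-\delta'\one\pib^\top}{1-\delta'},\qquad R=\one\pib^\top+\frac{P-P'}{\delta'} .
\]
At each step, then, an individual is \emph{selected} with probability $\delta'$, independently of its state. It moves by $R$ if selected, and by the known matrix $Q$ otherwise.

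Put $\epsilon=4\rho'/\delta'\le1/5$, and let $\mathcal C$ be the convex set of distributions $q$ with $|q_j-\pi_j|\le\epsilon\pi_j$ for all $j$. The rows of $R$ lie in $\mathcal C$, and so does
\[
q_t:=R^\top\mub_t=\pib+D^{1/2}(A-A')x_t/\delta' .
\]

\emph{Simulation.} Let $m$ be the ceiling in \eqref{eq:condition}. When the design requests a run, use $m$ queries to compute the vectors of Proposition~\ref{prop:marg}. Let $\tilde q_t$ be the projection of $\pib+D^{1/2}(A-A')\tilde x_t/\delta'$ onto $\mathcal C$ in the norm $\|D^{-1/2}\cdot\|$. Generate the run as above, except that an individual selected at time $t$ moves to a state drawn from $\tilde q_t$. Apart from the subcube, the simulation depends on $P$ only through the answers to its queries.

\emph{Cost of the simulation.} Fix $G$ with $\|A\|\le r$, and fix the initial distribution of a run. Projection onto $\mathcal C$ does not increase the distance to $q_t$, and $\tilde q_t\ge\frac45\pib$. Hence
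\[
\chi^2(q_t\,\|\,\tilde q_t)\le\tfrac54(\rho'/\delta')^2\|x_t-\tilde x_t\|^2,\qquad
\chi^2(R(i,\cdot)\,\|\,\tilde q_t)\le5\epsilon^2\le\tfrac15 .
\]
The real and simulated counts are Markov processes with the same initial law. Their divergence is the sum over $t<T$ of the expected divergence between the two laws of $\n_{t+1}$ given $\n_t$, with the expectation taken in the real process.

To bound one term, also reveal the origin counts of the selected individuals and the destination counts of the others. Given $\n_t$, these have the same law in both processes. What remains is the destination counts of the selected individuals. Their number $M$ has mean $N\delta'$, and in the real process their origins are iid from $\mub_t$ given $M$. By Proposition~\ref{prop:fluct}, the term is at most
\[
(\rho'/\delta')^2\big(\tfrac52N\delta'\|x_t-\tilde x_t\|^2+160\big).
\]
Since $1-\|A\|^2\ge\delta'$, Proposition~\ref{prop:marg} gives
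\[
N\delta'\sum_t\|x_t-\tilde x_t\|^2\le4Ne^{-\kappa m}/\pi_{\min}\le1 .
\]
One run therefore has divergence at most $160T(\rho'/\delta')^2$, whatever its initial distribution. By the chain rule and \eqref{eq:local}, the whole adaptive experiment has divergence at most $160S^2$.

\emph{Conclusion.} Let $\mathbb P$ be the law of $(G,\hat P)$ in the real experiment, conditioned on $\|A\|\le r$. Let $\mathbb Q$ be its unconditioned law in the simulated experiment. Then $\KL(\mathbb P\,\|\,\mathbb Q)\le\ln2+160S^2$.

Let $\mathcal E$ be the event $\MSE\le\beta^2\rho'^2\pi_{\min}^2$. The simulated experiment is a randomized algorithm with $Km$ queries. Applying Proposition~\ref{prop:post} in each subcube, we can choose $\beta=\beta(\eta)$ so that $\mathbb Q(\mathcal E)\le e^{-1620S^2}$. The data processing inequality gives
\[
\mathbb P(\mathcal E)\le\frac{\KL(\mathbb P\,\|\,\mathbb Q)+\ln2}{\ln(1/\mathbb Q(\mathcal E))}\le\frac1{10}.
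\]
By \eqref{eq:local}, the theorem holds with $c=\beta^2/16$.
\end{proof}

\paragraph{Sharpness.}
Neither $\krev$ nor $\kgen$ can be replaced by a larger constant in Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:sharp}
Fix $r,\xi\in(0,1)$ and put $\delta=1-r$. Let $S\to\infty$ through even values, with $K=o(S/\ln S)$. In each of the following cases there are chains $P_0$ with uniform $\pib$ and $\|A_0\|=r$ that satisfy \eqref{eq:doeblin}:
\begin{itemize}
\item[(a)] $P_0$ is reversible, $\kappa=\krev(r)$, and $\rho$ is any constant in $(0,\delta/40]$;
\item[(b)] $P_0$ is irreversible, $\kappa=\kgen(r)$, and $\rho=S^{-3}$.
\end{itemize}
For these chains and $P$ drawn from \eqref{eq:family}, both of the following hold.
\begin{itemize}
\item[(i)] If $\ln N\le(1-\xi)\kappa S/K$, then for every $T$, design and estimator, with probability at least $9/10-o(1)$,
\[
\MSE\ge c(\xi)\min\{\rho^2/S^2,\ \delta^2/TK\}.
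\]
\item[(ii)] If $\ln N\ge(1+\xi)\kappa S/K$ and $V\le S^{\mathcal O(1)}$, then CLS with random starts and a suitable $T=\mathcal O(S/K)$ satisfies, with probability $1-o(1)$,
\[
\MSE\le\exp\big(-\xi\kappa S/(2K)\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Appendix~\ref{app:chains} constructs the chains. It shows that with probability $1-o(1)$, the operator $A$ is $(r',\gamma,\Delta)$-separated for deterministic values
\begin{equation}\label{eq:sep}
r'=r+o(1),\qquad\gamma=S^{-5},\qquad\Delta=\exp\big(-\kappa S/2-o(S)\big).
\end{equation}
For (i), apply Theorem~\ref{thm:lower} with $r'$ and $\eta=\xi/2$. Both exponents are continuous in $r$, and $K\ln S=o(S)$. So the left side of \eqref{eq:condition} is at most $(1-\xi+o(1))S$.

For (ii), every polynomial in $S$ is $\exp(o(S/K))$. Thus $\sigma^2=\exp(-(\kappa+o(1))S/K)$ in Proposition~\ref{prop:cls}. The least admissible $T$ is $\mathcal O(S/K)$, the condition on $N$ holds for large $S$, and the error is at most $\exp(-(\xi\kappa-o(1))S/K)$.
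\end{proof}

\section{Examples}
\label{sec:examples}

\textbf{One Run.}
Take case (a) of Theorem~\ref{thm:sharp} with $K=1$. The average entry of $P$ is $1/S$, so $S^2\,\MSE$ measures relative squared error. Below the threshold, bringing it under a sufficiently small constant takes $T=\Omega(S^2)$ time steps. Above the threshold, $T=\mathcal O(S)$ steps make it exponentially small. For $r=1/2$, the threshold population grows by a factor $e^{\krev(1/2)}\approx15.7$ with each added state.

\textbf{Slow Reversible Chains.}
A chain that relaxes slowly has a longer transient, but this helps very little if it is reversible. Taking $r=1-\delta/2$ and using \eqref{eq:kappa}, Theorem~\ref{thm:lower} applies near every reversible $P_0$ satisfying \eqref{eq:doeblin} as soon as
\[
K\Big(1+\frac2{\pi^2}\ln\frac8\delta\,\ln\frac{4N}{\pi_{\min}}\Big)\le\frac S2-1 .
\]
If $N$, $1/\delta$ and $1/\pi_{\min}$ are polynomial in $S$, escaping the lower bound takes $K=\Omega(S/\ln^2S)$ runs.

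\textbf{A Slow Cycle.}
Let $\pib$ be uniform, $K=1$, $\delta=1/S$ and $\rho=S^{-3}$. Near every reversible chain satisfying \eqref{eq:doeblin}, the lower bound holds up to $N=\exp(\Omega(S/\ln S))$. Now take the directed cycle of Appendix~\ref{app:chains} with $r=1-1/S$. For large $S$, its perturbations are $(1-\frac1{2S},\frac1S,\frac13)$-separated. Proposition~\ref{prop:cls} then gives $\MSE=\mathcal O(VS^{14}\ln S/N)$ from $T=\mathcal O(S\ln S)$ steps, once $N/V$ exceeds a fixed polynomial in $S$. A polynomial population thus suffices for the cycle, and for no reversible chain with the same $\delta$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1em}\setlength{\itemindent}{-1em}\setlength{\itemsep}{0pt}}
\item Z. Bai and T. Hsing (2005). The broken sample problem. \emph{Probab. Theory Related Fields} 131.
\item B. Beckermann and A. Townsend (2017). On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38. arXiv:1609.09494.
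\item G. Bernstein and D. Sheldon (2016). Consistently estimating Markov chains with noisy aggregate data. \emph{AISTATS}. arXiv:1604.04182.
\item M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth (2020). The gradient complexity of linear regression. \emph{COLT}.
\item L. Carleson (1958). An interpolation problem for bounded analytic functions. \emph{Amer. J. Math.} 80.
\item T. Chen, E. N. Epperly, R. A. Meyer, C. Musco and A. Rao (2025). Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486.
\item J.-M. Combes, F. Germinet and A. Klein (2009). Generalized eigenvalue-counting estimates for the Anderson model. \emph{J. Stat. Phys.} 135.
\item Y. Han and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv preprint.
\item S. Jiao, Y. Wu and J. Xu (2025). The broken sample problem revisited: Proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619.
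\item J. D. Kalbfleisch, J. F. Lawless and W. M. Vollmer (1983). Estimation in Markov models from aggregate data. \emph{Biometrics} 39.
\item J. F. Lawless and D. L. McLeish (1984). The information in aggregate data from Markov chains. \emph{Biometrika} 71.
\item E. C. MacRae (1977). Estimation of time-varying Markov processes with aggregate data. \emph{Econometrica} 45.
\item M. Mascherpa, A. Ringh, A. Taghvaei and J. Karlsson (2025). A convex approach for Markov chain estimation from aggregate data via inverse optimal transport. arXiv:2511.16458.
\item G. A. Miller (1952). Finite Markov processes in psychology. \emph{Psychometrika} 17.
\item N. Minami (1996). Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. \emph{Comm. Math. Phys.} 177.
\item T. Penzl (2000). Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. \emph{Systems Control Lett.} 40.
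\item E. B. Saff and V. Totik (1997). \emph{Logarithmic Potentials with External Fields}. Springer.
\item G. W. Soules (1983). Constructing symmetric nonnegative matrices. \emph{Linear Multilinear Algebra} 13.
\item S. Sun, J. Li and Y. Mo (2023). Finite sample performance analysis of MIMO systems identification. arXiv:2310.11790.
\item A. Tsiamis and G. J. Pappas (2021). Linear systems can be hard to learn. arXiv:2104.01120.
\item J. D. Vaaler (1979). A geometric inequality with applications to linear forms. \emph{Pacific J. Math.} 83.
\item R. Vershynin (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{list}

\appendix
\section{Extra Proofs}

\subsection{Proof of Proposition~\ref{prop:post}}
\label{app:post}

Condition on the random seed of the algorithm, and reveal $G\pib$ to it for free. Identify symmetric matrices with their entries on and above the diagonal, so that $G$ is uniform on a cube in $\mathbb R^{S(S+1)/2}$. For a subspace $W\subseteq E$, let
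\[
\mathcal S_W=\{D^{-1/2}YD^{-1/2}:\ Y=Y^\top,\ Y\text{ vanishes on }W^\perp\}.
\]
Adding $U=D^{-1/2}YD^{-1/2}\in\mathcal S_W$ to $G$ adds $\rho Y$ to $A$. Since $U\pib=0$, it adds $\rho UD$ to $P$.

\paragraph{The Posterior.}
We claim that after $q$ queries, the posterior of $G$ is supported on a translate $\mathcal F$ of some $\mathcal S_W$ with $\dim W\ge S-1-q$. We claim further that its density on $\mathcal F$ is proportional to
\begin{equation}\label{eq:posterior}
[G\in\text{cube}]\ \prod_{j\in J}\det(I-a_jA),
\end{equation}
where $\mathcal F$, $W$ and $J\subseteq\{1,\dots,q\}$ are determined by the transcript, and $a_j\ne0$ for $j\in J$.

For $q=0$ this holds with $W=E$. Consider a further query $(a,v)$. If $a=0$, the answer is an affine function of $G$. Conditioning on it restricts the density to an affine subspace, and removes from $W$ the direction of the projection of $v$ onto $W$.

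If $a\ne0$, then $A$ is symmetric and $C=I-aA$ is positive definite on the cube. Split $E$ orthogonally as $O\oplus W$. The blocks $C_{OO}$ and $C_{OW}$ are constant on $\mathcal F$, so the Schur complement
\[
X=C_{WW}-C_{WO}C_{OO}^{-1}C_{OW}
\]
is an affine coordinate on $\mathcal F$. The equation $Cw=v$ is equivalent to
\[
Xw_W=u,\qquad w_O=C_{OO}^{-1}(v_O-C_{OW}w_W),
\]
where $u=v_W-C_{WO}C_{OO}^{-1}v_O$ is known. Also $Aw=(w-v)/a$. The answer therefore carries the same information as $\Phi(X)=X^{-1}u$.

If $u=0$, nothing is learned. Otherwise, for $f\neq0$, the level set $\{\Phi=f\}$ is the set of positive definite matrices in the affine space $\{Xf=u\}$. The directions of this space are the symmetric operators on $W$ that vanish on $f$. On the level set, the derivative of $\Phi$ is $Y\mapsto-X^{-1}Yf$. The map $Y\mapsto Yf$ is onto $W$ and depends only on $f$. So the normal Jacobian of $\Phi$ is $c(f)/\det X$ for some $c(f)>0$. By the coarea formula, conditioning on $\Phi=f$ restricts the density to the level set and multiplies it by $\det X=\det C/\det C_{OO}$. This proves the claim.

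\paragraph{Small Balls.}
Fix the final transcript. Then $\dim W\ge\eta S$, so $p:=\dim\mathcal F\ge\eta^2S^2/2$. We bound the posterior probability $\theta$ of success using three estimates.

First, by \eqref{eq:norms}, each determinant in \eqref{eq:posterior} varies over the cube by a factor of at most $(\frac{\delta+\rho}{\delta-\rho})^S\le2^S$. The density therefore varies by a factor of at most $2^{S^2}$.

Second, $\|\rho UD\|_F\ge\rho\pi_{\min}\|U\|_F$. So the set of points of $\mathcal F$ at which $\|\hat P-P\|_F\le\beta\rho\pi_{\min}S$ has diameter at most $2\beta S$. Its volume is at most
\[
\big(2\beta S\sqrt{2\pi e/p}\,\big)^p\le(12\beta/\eta)^p .
\]

Third, the cube contains the box centered at the true $G$ with half-widths $h_{ij}=1-|G(i,j)|\le1$. By the theorem of Vaaler (1979), every $p$-dimensional central section of $[-1,1]^n$ has volume at least $2^p$. Scaling the coordinates by the $h_{ij}$ multiplies any $p$-dimensional volume by at least the product of the $p$ smallest factors, and hence by at least $\prod_{i\le j}h_{ij}$. The true $G$ lies in $\mathcal F$, so $\mathcal F$ meets the cube in volume at least $2^p\prod_{i\le j}h_{ij}$.

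Together these estimates give, almost surely,
\[
\theta\le2^{S^2}(6\beta/\eta)^{\eta^2S^2/2}\prod_{i\le j}h_{ij}^{-1}.
\]
Under the prior, the $h_{ij}$ are independent and uniform on $[0,1]$, so $\E h_{ij}^{-1/2}=2$. There are at most $S^2$ of them. The success probability is $\E\theta\le\E\sqrt\theta$, and the bound follows.\qed

\subsection{Proof of Proposition~\ref{prop:gram}}
\label{app:gram}

Over $\mathbb C$, write $A=\sum_j\lambda_ju_jf_j^*$ with $\|u_j\|=1$, $\|f_j\|\le2$ and $f_i^*u_j=[i=j]$. Take $u_j$ real when $\lambda_j$ is real. Let $Z=[z_1\ \cdots\ z_K]$. Fix $i$, and let $J_i=\{j:\lambda_j\notin\{\lambda_i,\bar\lambda_i\}\}$.

We build a $K\times K$ Blaschke--Potapov product $\Theta(z)$, as in classical tangential interpolation, such that $f_j^*Z\,\Theta(\lambda_j)=0$ for all $j\in J_i$. Start with $\Theta=I$. For each $j\in J_i$ in turn, choose a unit vector $p$ such that $f_j^*Z\,\Theta(\lambda_j)$ is a multiple of $p^*$, and multiply $\Theta(z)$ on the right by
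\[
I-pp^*+b_{\lambda_j}(z)\,pp^* .
\]
This enforces the $j$th condition and preserves the earlier ones. The final $\Theta$ is unitary on the unit circle and has determinant $\prod_{j\in J_i}b_{\lambda_j}$. Hence
\[
\|\Theta(\lambda_i)\|\ge|\det\Theta(\lambda_i)|^{1/K}\ge\Delta^{1/K}.
\]
Let $y$ be a unit vector attaining this norm. Put $F=\Theta y$ if $\lambda_i$ is real, and $F=b_{\bar\lambda_i}\Theta y$ otherwise. Then $F(z)=\sum_{t\ge0}F_tz^t$ satisfies
\[
\sum_t\|F_t\|^2=1,\qquad f_j^*ZF(\lambda_j)=0\ \ (j\ne i),\qquad\|F(\lambda_i)\|\ge\tfrac\gamma2\Delta^{1/K}.
\]
It follows that
\begin{equation}\label{eq:reach}
\sum_{t\ge0}A^tZF_t=\sum_ju_j\,f_j^*ZF(\lambda_j)=\theta_iu_i,\qquad\theta_i:=f_i^*ZF(\lambda_i).
\end{equation}

To bound $\theta_i$ from below, let $e=\mathrm{Re}\,u_i/\|\mathrm{Re}\,u_i\|$. If $\lambda_i$ is not real, then $\bar u_i$ is an eigenvector for $\bar\lambda_i$, so $f_i^*\mathrm{Re}\,u_i=1/2$. In all cases $|f_i^*e|\ge1/2$, and $f_j^*e=0$ for $j\in J_i$.

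Write $Z=eg^\top+Z'$, where $g=Z^\top e$ is a standard Gaussian vector independent of $Z'$. The function $F$ depends only on $Z'$. Given $Z'$, either the real or the imaginary part of $\theta_i$ is Gaussian with standard deviation at least $\|F(\lambda_i)\|/(2\sqrt2)$. So $|\theta_i|\le\|F(\lambda_i)\|/S^2$ has probability at most $3/S^2$. By a union bound, with probability at least $1-3/S$, we have $|\theta_i|\ge2S\phi$ for all $i$.

For $w\in E$ we have $\|w\|^2=\sum_i(w^\top u_i)(f_i^*w)$, so some $i$ satisfies $|w^\top u_i|\ge\|w\|/(2S)$. For this $i$, \eqref{eq:reach} and Cauchy--Schwarz give
\[
\Big(\sum_t\|w^\top A^tZ\|^2\Big)^{1/2}\ge|\theta_i|\,|w^\top u_i|\ge\phi\|w\| .
\]
This is the required bound.\qed

\subsection{Additional Details for Proof of Theorem~\ref{thm:sharp}}
\label{app:chains}

We construct the two chains and verify \eqref{eq:sep}.

\paragraph{The Reversible Chain.}
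Let $g(x,y)=-\ln|b_y(x)|$ be the Green function of the unit disk. The Green equilibrium measure of $[-r,r]$ is the probability measure
\[
d\omega(y)=\frac{dy}{2\,\mathcal I(r^2)\sqrt{(r^2-y^2)(1-r^2y^2)}},
\]
and $\int g(x,y)\,d\omega(y)=\Psi(r^2)/2=\kappa/2$ for all $x\in[-r,r]$ (Saff and Totik, 1997, Section II.5).

Choose $-r=\ell_1<\dots<\ell_S=r$ so that each interval $[\ell_j,\ell_{j+1}]$ has $\omega$-mass $1/(S-1)$. The function $g(\ell_i,y)$ decreases as $y$ moves away from $\ell_i$. So $g(\ell_i,\ell_j)$ is at most the $\omega$-average of $g(\ell_i,\cdot)$ over the interval adjacent to $\ell_j$ on the side of $\ell_i$. Summing gives
\begin{equation}\label{eq:green}
\sum_{j\ne i}g(\ell_i,\ell_j)\le(S-1)\kappa/2 .
\end{equation}

We realize these points as eigenvalues by a construction of the type used by Soules (1983). Let $n=S/2$. By symmetry the points are $\pm r\theta_j$, with $1=\theta_1>\dots>\theta_n>0$. Put $\theta_{n+1}=0$. Let $J_j$ be the $n\times n$ matrix that fixes the first $j-1$ coordinates and averages the others. The $J_j$ are nested orthogonal projections of rank $j$, and each is doubly stochastic. So $Q=\sum_{j=1}^n(\theta_j-\theta_{j+1})J_j$ is a symmetric transition matrix with eigenvalues $\theta_1,\dots,\theta_n$. Define
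\[
P_0=r\begin{pmatrix}0&Q\\Q&0\end{pmatrix}+\frac{1-r}S\one\one^\top .
\]
This chain is symmetric and satisfies \eqref{eq:doeblin} with $\delta=1-r$. The eigenvalues of $A_0$ are $\ell_1,\dots,\ell_{S-1}$.

Now consider the perturbed operator $A$, with eigenvalues $\lambda_1\le\dots\le\lambda_{S-1}$. Implied constants here may depend on $r$ and $\rho$. The spectral projectors of $A$ are orthogonal. With probability $1-o(1)$ we have $\|G\|=\mathcal O(\sqrt S)$ (Vershynin, 2018, Section 4.4). Weyl's inequality then gives $|\lambda_j-\ell_j|=\mathcal O(S^{-1/2})$, and so $\|A\|\le r+o(1)$.

For the gaps we use Minami's estimate (Minami, 1996; Combes et al., 2009). It concerns a fixed symmetric $S\times S$ matrix plus a diagonal matrix of independent entries with densities at most $h$. The probability that the sum has two or more eigenvalues in an interval $\mathcal J$ is at most $C(h|\mathcal J|S)^2$, for an absolute constant $C$.

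Condition on the off-diagonal part of $G$, and apply the estimate to $P_0+\rho G/S+s\one\one^\top$ with $h=S/(2\rho)$. As $s\to\infty$, the lowest $S-1$ eigenvalues converge to those of the compression to $E$, which is $A$. By Fatou's lemma, the estimate holds for $A$ and open intervals. Cover $[-1,1]$ by $\mathcal O(1/\gamma)$ open intervals of length $3\gamma$ whose centers are $\gamma$ apart. Two eigenvalues lie within $\gamma=S^{-5}$ of each other with probability $\mathcal O(S^4\gamma)=o(1)$.

Finally, fix $i$. An interval of length $l$ has $\omega$-mass $\mathcal O(\sqrt l)$, so $\mathcal O(S^{7/8})$ indices $j\neq i$ satisfy $|\ell_j-\ell_i|\le S^{-1/4}$. For each of these, $g(\lambda_i,\lambda_j)\le\ln(2/\gamma)$. For every other $j\ne i$, we have $g(\lambda_i,\lambda_j)=g(\ell_i,\ell_j)+\mathcal O(S^{-1/4})$. Since $g\ge0$, \eqref{eq:green} gives, uniformly in $i$,
\[
\sum_{j\ne i}g(\lambda_i,\lambda_j)\le\kappa S/2+\mathcal O(S^{7/8}\ln S).
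\]
This proves \eqref{eq:sep} in case (a).

\paragraph{The Directed Cycle.}
Let $P_0$ move from $i$ to $i+1$ modulo $S$ with probability $r$, and to a uniform state otherwise. Then $A_0$ is normal, with eigenvalues $r\zeta^j$ for $1\le j\le S-1$, where $\zeta$ is a primitive $S$th root of unity. These points are at least $4r/S$ apart. Adding the point $r$ can only decrease the products in the definition of separation, so each product is at least
\[
\prod_{j=1}^{S-1}\frac{r\,|1-\zeta^j|}{|1-r^2\zeta^j|}=r^{S-1}\,\frac{S(1-r^2)}{1-r^{2S}}\ge r^{S-1}.
\]

For large $S$ we have $\|A-A_0\|\le S^{-3}\le r/S$. Consider the circle of radius $2r/S$ around an eigenvalue of $A_0$. On it, the resolvent of every operator on the segment from $A_0$ to $A$ has norm at most $S/r$. The circle therefore encloses exactly one eigenvalue of $A$, and the contour integral for its projector has norm at most $2$. Since $A_0$ is normal, this eigenvalue lies within $S^{-3}$ of the center.

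For $A_0$, the numerator and denominator of each $|b_{\lambda_j}(\lambda_i)|$ are at least $4r/S$. Each changes by at most $2S^{-3}$ on passing to $A$. So $A$ is $(r+S^{-3},\,2r/S,\,\Delta)$-separated with
\[
\Delta=\big(1-\mathcal O(1/(rS))\big)\,r^{S-1},
\]
where the implied constant is absolute. For fixed $r$ this proves \eqref{eq:sep} in case (b). For $r=1-1/S$ we have $r^{S-1}\ge1/e$, which gives the values used in Section~\ref{sec:examples}.\qed

\end{document}
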